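# Short Proofs and a Correction for Data-Driven Bee Identification over the Erasure Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the identification of $2^n$ DNA strands, each made of an $n$-bit address and $\beta n$ random data bits, from $N$ unordered reads per strand over a binary erasure channel with erasure probability $p$. The main theorem of Singhvi et al. (2023) asserts that all reads can be identified with probability $1-\epsilon$ whenever $(\beta,N)$ lies in an explicit region $\mathcal R$.

This theorem is false as stated, so it cannot be proved at full strength. We give short proofs of two corrected forms. The first holds for all $n$, $p$ and $\epsilon$, with a larger threshold on $\beta$, and needs only two union bounds. The second keeps the whole region $\mathcal R$, provided that $p>2-\sqrt3$ and that $n$ is large in terms of $p$ and $\epsilon$. We show that neither of these two restrictions can be dropped.

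## I. Introduction

A DNA storage system keeps its data on many short strands, which lie in a container in no particular order (see [1] for a survey). Sequencing returns several noisy copies of each strand, called *reads*. Each strand carries an address, but the address is noisy too, so the user must work out which strand produced which read.

Matching noisy barcodes to a known list is the bee-identification problem of [2]. Its erasure version was studied in [3], and its version with several reads per barcode in [4]. In [5], Singhvi, Boruchovsky, Kiah and Yaakobi proposed using the unknown data parts along with the addresses, and deletions were later treated in [6]. Theorem 1 of [5] claims a region $\mathcal R$ in which identification over the erasure channel succeeds.

The proof in [5] calls a read faulty if it is consistent with a read of another strand. In Lemma 3 there, the probability that all $N$ reads of a strand are faulty is taken to be the $N$-th power of the probability for one read. These events are dependent: a single foreign read consistent with the strand makes all $N$ of them faulty. We show that the error affects the statement as well as the proof.

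In this work, we prove three results.

- If the $N$-th root caused by this step is deleted from the threshold, the theorem holds for all parameters, with a proof of a few lines (Theorem 1).
- With the original thresholds, it holds for $p>2-\sqrt3$ and $n\ge n_0(p,\epsilon)$, with a proof of about a page (Theorem 2).
- With the original thresholds, it fails for $p\le 2-\sqrt3$, small fixed $\epsilon$ and all large $n$. It also fails for every $p$ and $n$, for a suitable $\epsilon$ (Theorem 3).

Several ideas come from earlier work. Theorem 1 streamlines ideas of [5], which observes that one non-faulty read per strand suffices and, in its Lemma 7, takes a union bound over all reads. Consistent pairs of reads were counted earlier in [7].

The principle that cycles of length two control all longer cycles is known from database alignment [8] and sequence reordering [9]. Our constant $\gamma$ corresponds to the transposition exponent of [9], and our second moment argument follows the pattern of [8]. Cycles and the matrix $(p^{d_H(x,x')})$ appear in [3]. In those problems the decoder has a reference list, whereas here the strands are unknown. We handle this by separating near strands from far ones, as is done in [10] for a fixed number of sources.

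## II. Problem Formulation

Let $C=\{0,1\}^n$, $M=2^n$, $L=\beta n$ and $m=n+L$. Each address $x\in C$ has a strand $s_x=(x,d_x)\in\{0,1\}^m$, where the data parts $d_x$ are independent and uniform in $\{0,1\}^L$. Every strand is sent $N$ times through $\mathsf{BEC}(p)$, with $0<p<1$, and the $MN$ reads arrive in uniformly random order.

An *$N$-permutation* assigns an address to each read and uses every address $N$ times. The *true permutation* $\pi$ assigns to each read the address of its strand.

**Problem 1 ([5]).** For which $(\beta,N)$ can $\pi$ be recovered from the reads with probability at least $1-\epsilon$?

Throughout, $\epsilon,\epsilon_1,\epsilon_2\in(0,1)$, and
$$q\triangleq 1+2p-p^2,\qquad \theta\triangleq\frac q2,\qquad \gamma\triangleq\sqrt{\frac{1+p^2}{2}},\qquad \lambda\triangleq N(q^n-1)\theta^L .$$
The region of [5] is $\mathcal R=\{(\beta,N):\beta\ge\beta_{\mathsf{Th}},\ N\ge N_{\mathsf{Th}}\}$, where
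$$\beta_{\mathsf{Th}}=\frac{\log_2\left(N(q^n-1)\big/\sqrt[N]{\epsilon_1/M}\right)}{n(1-\log_2q)},\qquad N_{\mathsf{Th}}=\log_p\left(\sqrt[n]{1+\epsilon_2/M}-1\right).$$
Theorem 1 of [5] asserts that recovery with probability at least $1-\epsilon$ is possible whenever $(\beta,N)\in\mathcal R$ and $\epsilon_1,\epsilon_2<\epsilon/2$. Rearranging the two thresholds gives
$$\beta\ge\beta_{\mathsf{Th}}\iff\lambda\le(\epsilon_1/M)^{1/N},\tag{1}$$
$$N\ge N_{\mathsf{Th}}\iff M\big((1+p^N)^n-1\big)\le\epsilon_2\ \Longrightarrow\ nMp^N\le\epsilon_2.\tag{2}$$
Since $(1+u)^{1/n}-1\ge u/(2n)$ for $0\le u\le1$, we have $N_{\mathsf{Th}}=O(n)$ for fixed $p$ and $\epsilon_2$.

Write $\Delta_{x,x'}=d_H(s_x,s_{x'})$. For $t\ge0$, a fixed word $w\in\{0,1\}^m$ and a fixed address $x$, multiplying over the positions gives
$$\sum_{x'\in C}\mathbb E\big[t^{d_H(s_{x'},w)}\big]=M\Big(\frac{1+t}2\Big)^m,\tag{3}$$
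$$\sum_{x'\ne x}\mathbb E\big[t^{\Delta_{x,x'}}\big]=\big((1+t)^n-1\big)\Big(\frac{1+t}2\Big)^L\le M\Big(\frac{1+t}2\Big)^m.\tag{4}$$
We also note that
$$\frac{1+p}2<\gamma,\qquad 4(\theta^2-\gamma^2)=(1-p^2)(4p-1-p^2).\tag{5}$$
Thus $\theta-\gamma$ has the same sign as $p-(2-\sqrt3)$.

Section III proves the form with the larger threshold. Section IV treats the region $\mathcal R$ itself, and Section V gives the counterexamples. We consider only whether recovery is possible, and not the number of data comparisons it takes.

## III. Uniqueness of the $N$-Permutation

Two words in $\{0,1,*\}^m$ *conflict* at a position if one has $0$ there and the other has $1$. They are *consistent* if they conflict nowhere.

**Definition 1.** A **partitioning** divides the reads into $M$ parts, each made of $N$ pairwise consistent reads. The **true partitioning** groups the reads by strand. Let $\mathsf A$ be the event that some other partitioning exists.

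Our decoder picks any partitioning and finds the address of each part by overlaying its reads. The next lemma reduces its analysis to the event $\mathsf A$.

**Lemma 1.** If $N\ge N_{\mathsf{Th}}$, the decoder fails with probability at most $P(\mathsf A)+\epsilon_2$.

*Proof.* Outside $\mathsf A$, it can fail only if one of the $nM$ address bits is erased in all $N$ reads of its strand. By (2), this has probability at most $nMp^N\le\epsilon_2$. ∎

The first corrected form replaces (1) by the same condition without the $N$-th root.

**Theorem 1.** For all $n$ and $p$, if $\lambda\le\epsilon_1/M$ and $N\ge N_{\mathsf{Th}}$, then the true permutation can be identified with probability at least $1-\epsilon_1-\epsilon_2$.

*Proof.* Mark the first transmitted copy of each strand. Given the data, a read of $s_x$ and a read of $s_{x'}$ are consistent with probability $(2p-p^2)^{\Delta_{x,x'}}$. By (4), a marked read is consistent, on average, with $\lambda$ reads of other strands. So with probability at least $1-M\lambda$, no marked read is consistent with a read of another strand.

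In that case, in any partitioning, the part containing the marked read of $s_x$ consists of the $N$ reads of $s_x$. Hence $P(\mathsf A)\le\epsilon_1$, and Lemma 1 applies. ∎

For fixed $p$ and $\epsilon$, this establishes the conclusion of [5] that $L=O(n)$ data bits and $N=O(n)$ reads per strand suffice.

## IV. Uniqueness in the Region $\mathcal R$

In $\mathcal R$, reads of different strands may well be consistent. We show that a false partitioning nevertheless forces a cycle of misplaced reads. The next lemma bounds the probability of a cycle.

**Lemma 2.** Consider a random directed graph without loops on a finite vertex set, in which the out-neighborhoods of the vertices are independent. If $K_{uv}=P(u\to v)$, then the graph has a directed cycle with probability at most $4\sum_{u,v}K_{uv}^2$.

*Proof.* Let $\kappa=\|K\|_F$ be the Frobenius norm. We may assume $\kappa\le1/2$, as otherwise the bound exceeds one. The edges of a cycle leave distinct vertices, so they occur independently. The expected number of cycles of length $k\ge2$ is therefore at most
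$$\operatorname{tr}K^k\le\|K\|_F\,\|K^{k-1}\|_F\le\kappa^k .$$
Finally, $\sum_{k\ge2}\kappa^k\le2\kappa^2$. ∎

**Lemma 3.** Fix $p$, $\alpha\in(\gamma,1)$ and $\nu>0$. Then $P(\mathsf A)\to0$ as $n\to\infty$, uniformly over all $N$ and $L$ with $N\ge\nu n$ and $NM\alpha^m\le2$.

*Proof.* A partitioning remains one when data positions are discarded. So we may take $L\ge0$ to be minimal subject to $NM\alpha^m\le2$. Then $m=O(n+\log N)$, so $N\ge cm$ for some $c=c(p,\alpha,\nu)>0$. Put $r=\lceil\sqrt m\,\rceil$, and note that
$$NM\gamma^m\le2(\gamma/\alpha)^m\tag{6}$$
is exponentially small in $m$.

*Step 1: far strands supply few reads.* For $w\in\{0,1\}^m$, let $X_w$ count the reads that are consistent with $w$ and whose strand is at distance more than $r$ from $w$. Put $a=p^{-r}$.

A strand at distance $D>r$ from $w$ contributes a $\mathrm{Bin}(N,p^D)$ variable to $X_w$. Since $ap^D\le1$, the generating function of this variable at $1+a/N$ is
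$$(1+ap^D/N)^N\le1+2ap^D .$$
A strand at distance $D\le r$ contributes nothing, so the same upper bound holds for it. The strands are independent, so (3), (5) and (6) give, for large $n$,
$$\mathbb E\big[(1+a/N)^{X_w}\big]\le\exp\Big(2aM\big(\tfrac{1+p}2\big)^m\Big)\le2 .$$
Now $(1+a/N)^N$ increases with $N$, and $a/m\to\infty$. By Markov's inequality, for large $n$,
$$P(X_w\ge N/2)\le2\Big(1+\frac a{cm}\Big)^{-cm/2}\le4^{-m}.$$
Thus, with probability at least $1-2^{-m}$, we have $X_w<N/2$ for every $w$.

*Step 2: there is no cycle.* For $x\ne x'$, draw an edge $x\to x'$ if some read of $s_x$ conflicts with $s_{x'}$ in at most $r$ positions. Given the data, the out-neighborhoods are independent, and
$$P(x\to x'\mid\text{data})\le Nm^rp^{\Delta_{x,x'}-r}.$$
This is trivial if $\Delta_{x,x'}<r$. Otherwise, we choose the read and $r$ of the differing positions, and all other differing positions must be erased. Apply Lemma 2 and average over the data, using (4) with $t=p^2$. A directed cycle exists with probability at most
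$$4(m/p)^{2r}(NM\gamma^m)^2,$$
which tends to zero by (6).

*Step 3: the partitioning is unique.* Suppose that $X_w<N/2$ for all $w$ and that there is no directed cycle. Let $B$ be a part of any partitioning. Its reads are pairwise consistent, so they are all consistent with one word $w\in\{0,1\}^m$. More than half of them come from strands within distance $r$ of $w$.

If $s_{x'}$ is such a strand, every read in $B$ conflicts with it in at most $r$ positions. Hence
$$x\to x'\quad\text{for every }x\ne x'\text{ with a read in }B.\tag{7}$$
Two such strands with reads in $B$ would form a cycle of length two. So there is exactly one, and it supplies more than $N/2$ reads of $B$. Call its address the *owner* of $B$. No address can own two parts, so each of the $M$ addresses owns exactly one.

Call $x$ *bad* if the part it owns is not the set of reads of $s_x$. If $x$ is bad, some read of $s_x$ lies in a part with another owner $x'$. Then $x'$ is bad, and $x\to x'$ by (7). Repeating this would produce a directed cycle. So no address is bad, and the partitioning is the true one. ∎

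We can now prove the statement of [5] with its original thresholds, under the two restrictions announced above.

**Theorem 2.** Let $p>2-\sqrt3$ and $0<\epsilon<1$. There is $n_0(p,\epsilon)$ such that, for all $n\ge n_0$, all $\epsilon_1,\epsilon_2<\epsilon/2$ and all $(\beta,N)\in\mathcal R$, the true permutation can be identified with probability at least $1-\epsilon$.

*Proof.* By (5), $\gamma<\theta<1$. Once $q^n\ge2$, condition (1) gives $NM\theta^m=Nq^n\theta^L\le2\lambda\le2$. Condition (2) gives $N\ge n/\log_2(1/p)$. Lemma 3 with $\alpha=\theta$ yields $P(\mathsf A)\le\epsilon/2$ for $n\ge n_0(p,\epsilon)$, and Lemma 1 completes the proof. ∎

## V. Necessity of the Restrictions

The proofs above do not depend on this section. Here we show that the restrictions in Theorem 2 are needed for every decoder.

**Definition 2.** A read of $s_x$ and a read of $s_{x'}$, with $x\ne x'$, are **exchangeable** if both are erased wherever $s_x$ and $s_{x'}$ differ. Let $Z$ be the number of unordered exchangeable pairs.

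**Lemma 4.** Every decoder succeeds with probability at most $\mathbb E[1/(1+Z)]$. In particular, it fails with probability at least $P(Z\ge1)/2$.

*Proof.* Reveal the data to the decoder. The likelihood of a read is the same under every strand consistent with it. So, given the data and the reads, $\pi$ is uniform on the $N$-permutations that assign every read to a consistent strand. There are at least $1+Z$ of these, since any exchangeable pair can be swapped. ∎

**Example 1.** Take $n=1$, $p=0.1$, $N=L=4$, $\epsilon_1=\epsilon_2=2\cdot10^{-4}$ and $\epsilon=10^{-3}$. Then $N=N_{\mathsf{Th}}$ and
$$\lambda=0.76\cdot0.595^4<0.1=(\epsilon_1/M)^{1/N},$$
so $(\beta,N)\in\mathcal R$. With probability $2^{-4}(1-0.9^4)^2>7\cdot10^{-3}$, the two strands have equal data and each has a read whose address is erased. Every decoder therefore fails with probability more than $3\epsilon$, contrary to [5, Theorem 1].

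**Theorem 3.** Let $\epsilon_1=\epsilon_2=\epsilon/3$.

(a) For every $p$ and $n$, there are $\epsilon\in(0,1)$ and $(\beta,N)\in\mathcal R$ for which every decoder fails with probability more than $\epsilon$.

(b) Fix $p\le2-\sqrt3$ and $\epsilon\in(0,1)$, and let $N=\lceil N_{\mathsf{Th}}\rceil$ and $L=\lceil n\beta_{\mathsf{Th}}\rceil$. As $n\to\infty$, every decoder fails with probability at least $p^2/18-o(1)$. If $p<2-\sqrt3$, it fails with probability $1-o(1)$.

*Proof.* Since $\epsilon_1=\epsilon_2$, condition (2) implies
$$(\epsilon_1/M)^{1/N}\ge p.\tag{8}$$

(a) Let $N\to\infty$ and set $\epsilon=3M((1+p^N)^n-1)=O(p^N)$, so that $N=N_{\mathsf{Th}}$. By (8), condition (1) holds for some $L=O(\log N)$.

Fix two addresses at distance one. With probability $2^{-L}p^2=N^{-O(1)}$, their data are equal and both marked reads are erased at the differing position. By Lemma 4, the failure probability exceeds $\epsilon$ for large $N$.

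(b) By (4),
$$\mu\triangleq\mathbb E[Z]=\tfrac12N^2M\big((1+p^2)^n-1\big)\gamma^{2L}=\big(\tfrac12-o(1)\big)(NM\gamma^m)^2 .$$
The minimality of $L$ and (8) give $NM\theta^m\ge\lambda>\theta p>p/2$. By (5), $\gamma\ge\theta$, so $\mu\ge p^2/8-o(1)$. If $p<2-\sqrt3$, then $\gamma>\theta$ and $\mu\to\infty$.

We next bound the variance of $Z$. Two pairs of reads with no strand in common are exchangeable independently. Two distinct pairs with a strand in common fall into one of two cases. In both we use $N=O(n)$.

*Both strands are shared.* At least three reads must then be erased at all the differing positions. By (4), these terms contribute to $\mathbb E[Z^2]$ at most
$$N^4M^2\Big(\frac{1+p^3}2\Big)^m=o(\mu).$$

*Exactly one strand $s_x$ is shared.* Condition on $s_x$ and its reads, and take one of these reads, with $e$ erasures. A word $v$ that is consistent with this read and has another address is a strand with probability $2^{-L}$. Each read of $v$ is then exchangeable with it with probability $p^{d_H(v,s_x)}$. Summing over $v$, the read has at most $N2^{-L}(1+p)^e$ exchangeable partners on average.

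For two reads of $s_x$, possibly equal, with $e$ and $e'$ erasures, the Cauchy–Schwarz inequality gives
$$\mathbb E\big[(1+p)^{e+e'}\big]\le\mathbb E\big[(1+p)^{2e}\big]=(1+2p^2+p^3)^m .$$
The two other strands are independent, so these terms contribute at most
$$N^4M^3\Big(\frac{1+2p^2+p^3}4\Big)^m=o(\mu^{3/2}),$$
because $1+2p^2+p^3\le(1+p)(1+p^2)<4\gamma^3$ by (5).

As $\mu$ is bounded away from zero, we obtain $\mathsf{Var}[Z]\le\mu+o(\mu^2)$. Hence
$$P(Z\ge1)\ge\frac{\mu^2}{\mathbb E[Z^2]}\ge\frac{\mu}{1+\mu}-o(1)\ge\frac{p^2}9-o(1).$$
If $\mu\to\infty$, Chebyshev's inequality shows that $Z\to\infty$ in probability. Both claims now follow from Lemma 4. ∎

Hence, by Theorems 2 and 3, the assertion of [5, Theorem 1] holds for every fixed $\epsilon$ and all sufficiently large $n$ if and only if $p>2-\sqrt3$.
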